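# Twice-Universal Linear Prediction with Redundancy Set by the Batch Error

Claude

*Autonomous unpublished manuscript*

The redundancy bound of Feder and Singer for twice-universal linear prediction grows with the length of the sequence and with its range $A$, and it requires a well-conditioned autocorrelation matrix. We remove the conditioning assumption and replace length and range, in the leading term, by the errors of the competing predictor. One sequential predictor exceeds the total squared error $L$ of any linear predictor, of any order $p$ and with any coefficients, by at most $\sigma^2p\ln(1+L/(\sigma^2p))+O(A^2p(1+\log^*p))$. Here $\sigma$ is the smaller of $A$ and the competitor's largest error. The leading coefficient is optimal, and the remainder is optimal up to the iterated logarithm.

## 1 Introduction

We construct a predictor for bounded individual sequences that competes, under square loss, with all linear predictors of all orders. Feder and Singer [1] bounded the total excess error by $4A^2p\ln n$, where $n$ is the data length, plus terms involving a maximum order and a lower bound on the eigenvalues of the autocorrelation matrix. Our bound needs no maximum order, no eigenvalue bound and no restriction on the coefficients. It grows with $n$ only as far as the competitor keeps making errors.

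The algorithm is built on least squares without regularization. Such a fit is unreliable when the current regressor points in a direction that the past has barely excited. At those times we also consult an auxiliary predictor, the *probe*, whose errors certify that the autocorrelation matrix has improved. Each run of the probe costs $O(A^2p)$ and replaces a measure of ill-conditioning by its logarithm, so very few runs are needed. A final mixture removes the dependence on the order.

## 2 Statement of the Problem and Main Result

Let $x[1],x[2],\dots$ be real numbers with $|x[t]|\le A$, where $A$ is known, and put $x[t]=0$ for $t\le0$. A sequential predictor computes $\hat x[t]$ from $x_1^{t-1}$ and has total error $l(x_1^n,\hat x)=\sum_{t=1}^n(x[t]-\hat x[t])^2$. Write $\underline x_k[t]=[x[t-1],\dots,x[t-k]]^T$. For $\underline a\in\mathbb R^p$, define
$$\hat x_{\underline a}[t]=\underline a^T\underline x_p[t],\qquad \varepsilon[t]=x[t]-\hat x_{\underline a}[t],\qquad L=l(x_1^n,\hat x_{\underline a}).$$
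Let $\log^*z$ be the number of applications of $\ln$ needed to bring $z$ to at most $1$, and set
$$\nu=1+\log^*\min\{p,\,n/p\}.$$
Constants in $O(\cdot)$ are absolute unless stated otherwise.

**Theorem 1** *There is a deterministic sequential predictor $\hat x_{tu}$, depending only on $A$, with the following property. For every sequence bounded by $A$, all $n,p\ge1$ and every $\underline a\in\mathbb R^p$,*
$$l(x_1^n,\hat x_{tu})\le L+\sigma^2p\ln\Big(1+\frac{L}{\sigma^2p}\Big)+O(A^2p\,\nu),\tag{1}$$
*where $\sigma=\min\{A,\max_{p<t\le n}|\varepsilon[t]|\}$. The middle term is read as zero if $\sigma=0$ or $n\le p$.*

The middle term increases with $\sigma$, and the batch least-squares solution has $L\le nA^2$. Hence, for all $p$ at once,
$$\frac1nl(x_1^n,\hat x_{tu})\le\min_{\underline a\in\mathbb R^p}\frac1nl(x_1^n,\hat x_{\underline a})+\frac{A^2p}{n}\Big(\ln\big(1+\tfrac np\big)+O(\nu)\Big).$$
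This worst case already divides the leading term of [1, Theorem 1] by four and removes its eigenvalue hypothesis and maximum order.

On predictable sequences (1) says more. If the errors of some fixed linear predictor stay below $\sigma$, the coefficient of $\ln n$ is $\sigma^2p$, however large $A$ is. If the batch error stays bounded, so does the excess error.

Section 3 treats a fixed order. Section 4 mixes over the orders and shows in what sense (1) is sharp.

## 3 Fixed-Order Linear Prediction

The forecaster of Vovk [3] and of Azoury and Warmuth [4] has excess error at most $\delta\|\underline a\|^2+A^2p\ln(1+nA^2/\delta)$. Singer, Kozat and Feder [5] derived this rate by probability assignment and gave min–max lower bounds.

Bounds logarithmic in $L$ are due to Orabona, Cesa-Bianchi and Gentile [6] and to Moroshko and Crammer [7]. The latter is the closest to ours, and the form of the middle term in (1) is theirs. In our notation, with a parameter $c>1$ and $\bar\sigma=\max_t|\varepsilon[t]|$, it reads
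$$c\,A^2p\,\|\underline a\|^2+\frac{c}{c-1}\,\bar\sigma^2p\Big(1+\ln\Big(1+\frac{L}{\bar\sigma^2p}\Big)\Big).$$
All of these upper bounds depend on $\|\underline a\|$, which is unbounded over the comparison class. Even for the $p$-th difference filter, $\|\underline a\|^2=\binom{2p}{p}-1$.

Gaillard, Gerchinovitz, Huard and Stoltz [8] obtained $A^2p\ln(1+n/p)+A^2p$ uniformly in $\underline a$ when the final autocorrelation matrix is known in advance. Without that knowledge their remainder depends on the sequence. Chen, Qian, Rakhlin and Zhivotovskiy [9] proved that for arbitrary regressors a uniform $O(A^2\ln n)$ bound holds in dimension one, while no sublinear uniform bound holds in higher dimensions. Removing $\|\underline a\|$ must therefore use the fact that our regressors are shifts of one sequence.

**Theorem 2** *For each $p$ there are sequential predictors $\hat x_p,\check x_p$ with values in $[-A,A]$, and weights $v[t]\in[0,1]$ that are determined by $x_1^{t-1}$ and vanish for $t\le p$, with the following properties. For every finite set $S$ of times,*
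$$\sum_{t\in S}v[t]\le p\ln(1+|S|/p)+O(p).\tag{2}$$
*For all $n$ and all $\underline a\in\mathbb R^p$,*
$$l(x_1^n,\hat x_p)\le L+A^2p\ln\Big(1+\frac{L}{A^2p}\Big)+O(A^2p\,\nu),\tag{3}$$
$$l(x_1^n,\check x_p)\le L+\sum_{t=1}^nv[t]\,\varepsilon[t]^2+O(A^2p\,\nu).\tag{4}$$

The proof splits the leverage of each sample into a part $u[t]$, charged to the probe, and a part $v[t]$ that obeys (2). Shrinking a least-squares prediction by its leverage comes from [3, 4], and shrinking it toward another prediction is used in [10, 11]. The reweighting behind (4) adapts the idea of [7]. The probe and the splitting are the new ingredients.

**Proof of Theorem 2:** By scaling, take $A=1$. Regard the sequence as infinite, appending zeros if necessary. We may ignore the range of the two predictors, since clipping to $[-1,1]$ only reduces errors.

*Weighted least squares.* A *window* is a finitely supported function $w\ge0$ on the positive integers. Write $|w|=\sum_sw[s]$ and $w^{+j}[s]=\max_{0\le i\le j}w[s-i]$, where $w[s]=0$ for $s\le0$. Define
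$$R_k(w)=\sum_sw[s]\,\underline x_k[s]\underline x_k[s]^T,\qquad F_k(w)=\min_{\underline c\in\mathbb R^k}\sum_sw[s](x[s]-\underline c^T\underline x_k[s])^2,$$
and $D_k(w)=\det R_k(w)$, with $D_0=1$. Both $D_k$ and $F_k$ are nondecreasing in $w$, and $F_k$ is nonincreasing in $k$.

Suppose $D_k(w)>0$, and let $y$ be the prediction of $x[t]$ by the order-$k$ fit to $w$. Adding weight $g$ at time $t$ gives the usual recursive least squares update
$$D_k\mapsto\alpha D_k,\qquad F_k\mapsto F_k+\frac{g(x[t]-y)^2}{\alpha},\qquad\alpha=1+g\,\underline x_k[t]^TR_k(w)^{-1}\underline x_k[t].\tag{5}$$
For $w=1_{[1,t]}$ we write $R_k^t$ and $F_k^t$, and we put $\alpha_k[t]=1+\underline x_k[t]^T(R_k^{t-1})^{-1}\underline x_k[t]$.

Say that a time $\tau$ *has level* $N\ge1$ if, for $k=p$ and $k=2p$, the matrix $R_k^\tau$ is invertible and
$$\det\big(N^{-1}I+p\,(R_k^\tau)^{-1}\big)\le2^k.$$
The condition is stronger for smaller $N$. We need three lemmas, whose proofs are in the appendices.

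**Lemma 1** *There is a sequential predictor $\tilde x$ with values in $[-1,1]$, the probe, which can be started at any time and is supplied with weights $u[t]\in[0,1]$, taken as zero outside its run. Its cost $\sum_tu[t](x[t]-\tilde x[t])^2$ never exceeds $1002p$. It may run forever. If it halts after sample $\tau$, there is a window $w\le1_{[1,\tau]}$ with*
$$p\le|w|\le92\,|u^{+p}|,\qquad D_k(w)\ge p^k\quad(1\le k\le2p).$$

**Lemma 2** *(a) If the window of Lemma 1 has $|w|\le Np$, then $\tau$ has level $N$.*

*(b) If $\tau$ has level $N$, $k\in\{p,2p\}$, and $S$ is a finite set of times after $\tau$, then*
$$\sum_{t\in S}\ln\alpha_k[t]\le k\ln\big(4\max\{N,|S|/p\}\big).$$

**Lemma 3** *If the probe is started at $t=1$ with unit weights and halts at $\tau$, then $\tau$ has level $\Xi=16^{(2p)^{2p+1}}$.*

*The epochs.* Epoch $0$ is a run of the probe from $t=1$ with $u[t]=1$. During it, $v[t]=0$ and both predictors output $\tilde x[t]$. If it has not ended before time $n$, then (3) and (4) follow from Lemma 1. Suppose it ends at time $\tau_0$, so that $\tau_0\ge p$. For $t>\tau_0$ define the leverage
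$$h[t]=1-1/\alpha_p[t]\le\ln\alpha_p[t].$$
Let $\varphi(N)=368\ln(8N)$. Fix an absolute constant $N_*\ge1$ such that $\varphi(\varphi(N))\le\ln N$ for $N>N_*$. Put
$$N_1=\min\{\Xi,\tau_0/p\},\qquad N_{i+1}=\varphi(N_i).$$
Epoch $i\ge1$ begins at time $\tau_{i-1}+1$.

- If $N_i>N_*$, run a fresh probe with $u[t]=h[t]$ when $h[t]>1/N_i$, and $u[t]=0$ otherwise. The epoch ends at the time $\tau_i$ at which this probe halts, if it does.
- If $N_i\le N_*$, the epoch lasts forever and $u[t]=0$.

In both cases put $v[t]=h[t]-u[t]$.

Since $N_{i+2}\le\ln N_i$ while $N_i>N_*$, there are at most $2\log^*N_1+2$ epochs. Also $N_1\le n/p$ and $\log^*\Xi\le\log^*p+O(1)$. Lemma 1 therefore gives
$$\sum_{t\le n}u[t](x[t]-\tilde x[t])^2=O(p\,\nu).\tag{6}$$

*The time $\tau_{i-1}$ has level $N_i$.* For $i=1$ this follows from Lemmas 2(a) and 3. The induction step uses the shift structure.

For $0\le j\le p$, coordinates $j+1,\dots,j+p$ of $\underline x_{2p}[t+j]$ form $\underline x_p[t]$. The corresponding principal block of $R_{2p}^{t+j-1}$ is $R_p^{t-1}$. Restricting $c$ to these coordinates in the formula $\xi^TR^{-1}\xi=\max_c(2c^T\xi-c^TRc)$ shows that
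$$\alpha_p[t]\le\alpha_{2p}[t+j]\qquad(0\le j\le p).\tag{7}$$

Suppose $\tau_{i-1}$ has level $N=N_i$ and epoch $i$ ends. Restrict $u$ to that epoch, let $S$ be the support of $u^{+p}$, and put $z=|S|/p$. By (7), $1/N<u^{+p}[t]\le\ln\alpha_{2p}[t]$ on $S$. Lemma 2(b) gives
$$pz/N\le|u^{+p}|\le2p\ln(4\max\{N,z\}).$$
If $z>N$, then $z\le2N\ln(4z)\le4N\sqrt z$. Thus $z\le16N^2$ in all cases, and $|u^{+p}|\le4p\ln(8N)$. By Lemmas 1 and 2(a), $\tau_i$ has level $\varphi(N)=N_{i+1}$.

*Proof of (2).* Let $z=\max\{N_*,|S|/p\}$, and consider the first epoch $i\ge1$ with $N_i\le z$, if there is one. Before it $v[t]\le1/z$, so those times contribute at most $p$ to the sum. From it on, $v[t]\le\ln\alpha_p[t]$, and Lemma 2(b) bounds the contribution by
$$p\ln(4z)\le p\ln(1+|S|/p)+p\ln(4N_*).$$

*Proof of (3).* For $t>\tau_0$, let $y[t]$ be the prediction of the order-$p$ fit to $1_{[1,t-1]}$. Define
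$$\hat x_p[t]=(1-h[t])\,y[t]+u[t]\,\tilde x[t],\qquad d[t]=x[t]-\hat x_p[t].$$
Put $E[t]=(1-h[t])(x[t]-y[t])^2$. By (5), $\sum_{\tau_0<t\le n}E[t]\le F_p^n\le L$.

If $u[t]>0$, then $u[t]=h[t]$, and convexity gives
$$d[t]^2\le E[t]+u[t](x[t]-\tilde x[t])^2.\tag{8}$$
Let $T$ be the set of the remaining times in $(\tau_0,n]$. There $v=h$, and, omitting the time index,
$$d^2=E+v\big(x^2-(1-v)y^2\big)\le E+v\,(x^2-\hat x_p^2)\le E+v\min\{1,2|d|\}.$$
Let $\Lambda=\sum_Td[t]^2$. At most $4\Lambda/z^2$ times in $T$ have $2|d[t]|>z$. Applying (2) to these sets and integrating over $0<z<1$ gives
$$\Lambda\le\sum_TE[t]+\int_0^1p\ln\Big(1+\frac{4\Lambda}{pz^2}\Big)dz+O(p)\le\sum_TE[t]+p\ln\Big(1+\frac\Lambda p\Big)+O(p).$$
Since $\ln(1+z)\le1+z/2$, it follows that $\Lambda\le2L+O(p)$. Substituting this in the logarithm yields
$$\Lambda\le\sum_TE[t]+p\ln(1+L/p)+O(p).$$
Together with (8) and (6), which also covers epoch $0$, this proves (3).

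*Proof of (4).* For $t>\tau_0$, let $y'[t]$ be the prediction of the order-$p$ fit that gives weight $1+v[s]$ to each $s<t$. Define
$$\check x_p[t]=\mu[t]\,y'[t]+u[t]\,\tilde x[t],\qquad\frac1{\mu[t]}=\frac1{1+v[t]}+\alpha_p[t]-1.$$
The matrix of this fit dominates $R_p^{t-1}$. By (5), its minimum weighted error therefore increases at time $t$ by at least $\mu[t](x[t]-y'[t])^2$. Hence
$$\sum_{\tau_0<t\le n}\mu[t](x[t]-y'[t])^2\le\sum_{t\le n}(1+v[t])\,\varepsilon[t]^2.\tag{9}$$
At each time, either $v=0$ and $\mu=1-u$, or $u=0$ and $\mu=(1-v^2)/(1+v^2)$. So $0\le1-\mu-u\le2v^2$, and convexity gives
$$(x-\check x_p)^2\le\mu(x-y')^2+u(x-\tilde x)^2+2v^2.$$
In view of (6) and (9), it remains to show that $\sum_{t\le n}v[t]^2=O(p)$.

For $0<z<1$, let $V(z)$ be the sum of those $v[t]$, $t\le n$, that exceed $z$. It has at most $V(z)/z$ terms, so (2) gives
$$V(z)\le p\ln(1+V(z)/p)+p\ln(1/z)+O(p).$$
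Thus $V(z)\le2p\ln(1/z)+O(p)$, and $\sum_{t\le n}v[t]^2=\int_0^1V(z)\,dz=O(p)$. ■

## 4 Proof of the Main Result

As in [1, 2], we combine the orders by a mixture. We use Vovk's aggregating algorithm [3], which rests on the following fact. If $\xi_i\in[-1,1]$ and $(\pi_i)$ is a probability vector, then
$$\hat x=\frac12\ln\frac{\sum_i\pi_ie^{-(1-\xi_i)^2/2}}{\sum_i\pi_ie^{-(1+\xi_i)^2/2}}$$
lies in $[-1,1]$, and for every $|x|\le1$,
$$\sum_i\pi_i\exp\Big\{\tfrac12\big[(x-\hat x)^2-(x-\xi_i)^2\big]\Big\}\le1.$$
By Jensen's inequality, this remains true when the exponent is multiplied by $u\in[0,1]$. Start from a prior $(\pi_i^0)$, and at time $t$ take $\pi_i$ proportional to $\pi_i^0\exp\{-\frac12\sum_{s<t}u[s](x[s]-\xi_i[s])^2\}$. Multiplying the inequalities over time gives, for every $i$,
$$\sum_tu[t](x[t]-\hat x[t])^2\le\sum_tu[t](x[t]-\xi_i[t])^2+2\ln(1/\pi_i^0).\tag{10}$$

**Proof of Theorem 1:** Take $A=1$. Let $\hat x_{tu}$ aggregate all the predictors $\hat x_p$ and $\check x_p$ with $u\equiv1$, giving each the prior weight $1/(2p(p+1))$. By (10), the model order redundancy is $2\ln(2p(p+1))=O(p)$. So $\hat x_{tu}$ satisfies both (3) and (4), for every $p$.

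If $\sigma=1$, then (3) is the claim. Otherwise $|\varepsilon[t]|\le\sigma$ whenever $t\le n$ and $v[t]>0$. At most $L/z$ times $t\le n$ have $\varepsilon[t]^2>z$, so (2) gives
$$\sum_{t\le n}v[t]\varepsilon[t]^2\le\int_0^{\sigma^2}\Big(p\ln\Big(1+\frac L{pz}\Big)+O(p)\Big)dz\le\sigma^2p\ln\Big(1+\frac L{\sigma^2p}\Big)+O(p).$$
Inserting this in (4) proves (1). ■

The same predictor also adapts to the noise variance of a random source. Suppose that $|x[t]|\le A$ and that, for $t>p$, the sample $x[t]$ has conditional mean $\underline a^T\underline x_p[t]$ and conditional variance at most $\sigma_0^2$ given the past. Since $v[t]$ depends only on the past, (2) and (4) bound the expected excess error by
$$\sigma_0^2p\ln(1+n/p)+O(A^2p\,\nu).$$
This is the rate familiar from the stochastic theory [13], here without any stationarity assumption.

The remainder in (1) cannot be $o(A^2p)$. Take $n=p+1$ and a small $x[1]\ne0$, and let each later sample be $\pm A$ with sign opposite to the prediction. The predictor loses at least $A^2p$, while solving a triangular system gives an $\underline a$ with $L=x[1]^2$.

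For the leading term we use the following form of the known lower bounds [3, 5, 8], in which the competitor's errors are also controlled. It is proved in Appendix D.

**Lemma 4** *Fix $p$, $0<B\le A$ and $0<\delta<1$. For every sequential predictor $\hat x$ and every $n$, there are $x_1^n\in\{\pm B\}^n$ and $\underline a\in\mathbb R^p$ with $\|\underline a\|_1\le\delta$ such that*
$$l(x_1^n,\hat x)-L\ge(1-\delta)B^2p\ln n-O_{p,\delta}(B^2).$$

Here $|\varepsilon[t]|\le(1+\delta)B$, so the middle term of (1) is at most $(1+\delta)^2B^2p\ln(1+n/p)$. Its coefficient therefore cannot be lowered, for any order and any error scale $B\le A$.

## 5 Algorithmic Issues

The mixture over all orders is a finite computation. At time $t$, every predictor with $p\ge t$ is still in the first stage of its first probe (Appendix A), and these predictors have all made the same predictions. They can be treated as a single predictor of prior weight $1/t$.

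Each remaining order uses $O(p)$ least-squares fits of order at most $2p$. These admit rank-one updates, except after the pauses of the probe, when they are recomputed. There are $O(p\,\nu)$ pauses. The number of arithmetic operations is thus polynomial in $n$. We do not match the lattice implementation of [1, 2], whose cost per sample is linear in the maximum order.

The absolute constant in (1) is large, and we have not tried to reduce it. Any predictor with a better guarantee on short records can be added to the final mixture at a cost of $2A^2\ln2$.

## 6 Concluding Remarks

Theorem 1 shows that the price of not knowing the order and coefficients of a linear predictor is controlled by that predictor's own errors. The conditioning of the data and the size of the coefficients play no part, and the bound can be stated without the data length. The reason is that in linear prediction each sample later becomes a regressor, so repeated errors force the autocorrelation matrix to improve. We leave open whether the factor $\nu\le1+\log^*p$ can be replaced by a constant.

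## A Proof of Lemma 1

Since $\underline x_{k+1}[s+1]$ consists of $x[s]$ followed by $\underline x_k[s]$, the Gram determinant formula gives $D_{k+1}(w^{+1})\ge F_k(w)D_k(w)$. Iterating and using monotonicity,
$$D_k(w^{+j})\ge F_k(w)^jD_{k-j}(w)\qquad(0\le j\le k).\tag{11}$$

Put $K=2p$ and $b=\lceil\ln K\rceil$. Let $m$ be the least power of two with $mb\ge3p$. From $K>e^{b-1}\ge b^2/2$ we get $b^2<4p$. Hence $mb<6p$ and $m\ge3p/b\ge\ln b$.

The probe keeps a window $w$, initially zero. In an *active step* at time $t$, it predicts from the fits to $w$, clipped to $[-1,1]$, and then sets $w[t]=u[t]$. In a *pause* of length $j$, it predicts $0$ for $j$ samples and then replaces $w$ by $w^{+j}$. Thus $w$ only increases, is at most $1$, and is supported on observed samples. There are two stages.

1. For $k=0,\dots,K-1$, round $k$ takes active steps with order $k$ until their cost reaches $1$, and then pauses for one sample. Raising the order after a discrepancy is borrowed from shift-register synthesis [12].
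2. There follow $15m$ rounds, after which the probe halts. Each starts a new aggregation (10) of the clipped fits of orders $1,\dots,K$, with a uniform prior. It takes active steps until their cost reaches $4b+2\ln K$, and then pauses for $b$ samples.

An active step costs at most $4$ and a paused step at most $1$. The total cost is at most
$$6K+15m(5b+2\ln K+4)\le12p+165mb\le1002p.$$
The pauses have total length $J=K+15mb<92p$, and $w\le u^{+J}$. The latter is at most a sum of $92$ translates of $u^{+p}$, so $|w|\le92|u^{+p}|$. It remains to prove $D_k(w)\ge p^k$, which also gives $|w|\ge D_1(w)\ge p$.

*First stage.* Suppose $D_k\ge1$ at the start of round $k$, as holds for $k=0$. Let $e_t$ be the unclipped errors in its active steps, and $\alpha_t$ the factors in (5). After these steps,
$$F_kD_k\ge\Big(\sum_t\frac{u[t]e_t^2}{\alpha_t}\Big)\prod_t\alpha_t\ge\sum_tu[t]e_t^2\ge1.$$
So $D_{k+1}\ge1$ after the pause. All the fits used are therefore well defined, and the stage ends with $D_k\ge1$ for all $k\le K$.

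*Second stage.* Let $w_r$ be the window after $r$ rounds of this stage, and put $G(k,r)=\ln D_k(w_r)\ge0$. Fix $1\le k\le K$ and $j\ge1$ with $r+3j\le15m$. Put
$$\Delta=G(k,r+3j)-G(k,r),\qquad F=F_k(w_{r+2j}).$$
Consider the active steps of rounds $r+1,\dots,r+2j$, with $e_t$ and $\alpha_t$ referring to order $k$. Let $c_t=u[t]\min\{e_t^2,4\}/4\in[0,1]$ and $W=\sum_tc_t$.

By (10), the clipped order-$k$ fit has cost at least $4b$ in each round, so $W\ge2jb$. By (5), $\sum_tc_t/\alpha_t\le F/4$. Jensen's inequality now gives
$$\Delta\ge\sum_tc_t\ln\alpha_t\ge W\ln\frac{4W}F,\qquad\text{so}\qquad\ln F\ge\ln(8jb)-\frac{\Delta}{2jb}.$$
Let $k'=\min\{k,jb\}$. Since $w_{r+3j}\ge w_{r+2j}^{+jb}$, inequality (11) yields
$$G(k,r+3j)\ge k'\ln(8jb)-\Delta/2+G(k-k',r).$$
Rearranging,
$$G(k,r+3j)\ge\tfrac23\big[k'\ln(8jb)+G(k-k',r)\big]+\tfrac13G(k,r).\tag{12}$$

Let $\psi(j)=\ln(jb)-(\ln b)/j$. We claim that, for $j$ a power of two and $r\le15m$,
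$$rb\ge9k+6jb\quad\Longrightarrow\quad G(k,r)\ge k\,\psi(j).$$
This is clear if $k=0$ or $j=1$, since $\psi(1)=0$. Otherwise use induction on $r$, and put $r'=r-3j$.

We have $r'b\ge9k+6(j/2)b$, so $G(k,r')\ge k\psi(j/2)$. Also, either $k'=k$ or $r'b\ge9(k-k')+6(2j)b$. In both cases $G(k-k',r')\ge(k-k')\psi(2j)$. Since $\ln(8jb)\ge\psi(2j)$, inequality (12) at $r'$ gives
$$G(k,r)\ge k\big[\tfrac23\psi(2j)+\tfrac13\psi(j/2)\big]=k\big[\psi(j)+\tfrac13\ln2\big],$$
which proves the claim. Taking $r=15m$ and $j=m$, we get $G(k,15m)\ge k(\ln(3p)-1)\ge k\ln p$. ■

## B Proof of Lemma 2

(a) Let $R=R_k(w)$. Then $R\preceq R_k^\tau$, $\operatorname{tr}R\le kNp$ and $\det R\ge p^k$. By the arithmetic–geometric mean inequality,
$$\det\big(N^{-1}I+p(R_k^\tau)^{-1}\big)\le\frac{\det(N^{-1}R+pI)}{\det R}\le\frac{(2p)^k}{p^k}.$$

(b) Let $R=R_k^\tau$, $H=R_k(1_S)$ and $z=\max\{N,|S|/p\}$. Omitting the samples after $\tau$ that are not in $S$ can only increase $\alpha_k[t]$ for $t\in S$. By (5),
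$$\prod_{t\in S}\alpha_k[t]\le\frac{\det(R+H)}{\det R}\le\frac{\det(R+zpI)}{\det R}\,\det\big(I+(R+zpI)^{-1}H\big).$$
The first factor equals $z^k\det(z^{-1}I+pR^{-1})\le(2z)^k$. The second is at most $2^k$, because $(R+zpI)^{-1}H$ has nonnegative eigenvalues whose sum is at most $k|S|/(zp)\le k$. ■

## C Proof of Lemma 3

In this run the window after each active step and each pause is the indicator of the observed samples. Let $s_k$ be the time at which $k$ rounds of the first stage are complete. Put
$$T_k=\operatorname{tr}(R_k^{s_k})^{-1},\qquad\beta_k=1+KT_k,$$
with $K=2p$ and $T_0=0$. Then $\alpha_k[t]\le\beta_k$ for all $t>s_k$.

Fix $k<K$, and let $t=s_{k+1}-1$ be the last active time of round $k$. By (5), $F_k^t\ge1/\beta_k$. Let $f(z)=\prod_{i=1}^k(1-\rho_iz)$ be the prediction-error filter of the order-$k$ fit to $1_{[1,t]}$, and let $\|f\|$ be the Euclidean norm of its coefficients. Block inversion of $R_{k+1}^{t+1}$ gives
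$$T_{k+1}=\operatorname{tr}(R_k^t)^{-1}+\|f\|^2/F_k^t\le T_k+\beta_k\|f\|^2.$$

We bound the $\rho_i$ by adapting a classical proof of the minimum-phase property [14]. Write $f(z)=(1-\rho_iz)g(z)$, identify $g$ with its coefficient vector in $\mathbb C^k$, and put $q[s]=g^T\underline x_k[s+1]$. Let
$$Q=\sum_{s=1}^t|q[s-1]|^2=g^*R_k^tg>0.$$
The residual of the fit is $q[s]-\rho_iq[s-1]$. By the normal equations it is orthogonal to $q[s-1]$ on $1\le s\le t$. Using $q[0]=0$ and the Cauchy–Schwarz inequality,
$$|\rho_i|^2Q\le\sum_{s=1}^t|q[s]|^2=Q+|q[t]|^2\le\alpha_k[t+1]\,Q\le\beta_kQ.$$
Hence $\|f\|^2\le(1+\sqrt{\beta_k})^{2k}\le(4\beta_k)^k$, and
$$\beta_{k+1}\le\beta_k+K\beta_k(4\beta_k)^{K-1}\le16^{K-1}\beta_k^K.$$
Thus $16\beta_{k+1}\le(16\beta_k)^K$, and $\beta_k\le\beta:=16^{K^K}$ for all $k\le K$.

For $k\in\{p,2p\}$, the eigenvalues of $p(R_k^\tau)^{-1}$ are therefore at most $\beta$. By Lemma 1 their product is at most $1$. Note that $\Xi=\beta^K$. If all the eigenvalues exceed $1/\Xi$, adding $1/\Xi$ to each multiplies the product by at most $2^k$. Otherwise the new product is at most $(2/\Xi)(2\beta)^{k-1}\le2^k$. ■

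## D Proof of Lemma 4

We use a van Trees argument, as in [8]. Take $B=1$ and a small $r\in(0,\delta]$. In this appendix, constants may depend on $p$ and $r$.

Draw $\underline a$ from a smooth density $\pi$ that is supported in $\{\|\underline a\|_1\le r\}$ and has finite Fisher information. Given $\underline a$ and the past, let $x[t]=\pm1$ with probabilities $(1\pm m_t)/2$, where $m_t=\underline a^T\underline x_p[t]$. The expected excess error is $\sum_t\mathbb E(\hat x[t]-m_t)^2$.

The gradient in $\underline a$ of the log joint density of $(\underline a,x_1^t)$ is
$$Z_t=\nabla\ln\pi(\underline a)+\sum_{s\le t}\frac{x[s]\,\underline x_p[s]}{1+x[s]m_s}.$$
It is a martingale with bounded increments, and $\mathbb E\|Z_t\|^2\le pt/(1-r^2)+O(1)$. For $t>p$, integration by parts in $\underline a$ gives
$$\mathbb E\big[(\hat x[t]-m_t)\,\underline x_p[t]^TZ_{t-1}\big]=\mathbb E\|\underline x_p[t]\|^2=p.$$

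Given $\underline a$ and $x_1^{t-p-1}$, each value of $\underline x_p[t]$ has probability at most $((1+r)/2)^p$. Hence
$$\mathbb E(\underline x_p[t]^TZ_{t-p-1})^2\le(1+r)^p\,\mathbb E\|Z_{t-p-1}\|^2.$$
Since $Z_{t-1}-Z_{t-p-1}$ is bounded,
$$\mathbb E(\underline x_p[t]^TZ_{t-1})^2\le\kappa pt+O(\sqrt t),\qquad\kappa=\frac{(1+r)^p}{1-r^2}.$$
The Cauchy–Schwarz inequality now gives $\mathbb E(\hat x[t]-m_t)^2\ge p/(\kappa t)-O(t^{-3/2})$. Choose $r$ with $1/\kappa\ge1-\delta$ and sum over $t$. Some pair $(\underline a,x_1^n)$ attains at least the expected excess error. ■
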